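\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}

\newcommand\E{\mathbb E}
\newcommand\p{\mathbb P}
\newcommand\R{\mathbb R}
\newcommand\D{\mathcal D}
\newcommand\x{\mathcal X}
\newcommand\HH{\mathcal H}
\newcommand\II{\mathbf 1}
\newcommand\qu{\overline q}
\newcommand\ql{\underline q}
\newcommand\bi{\mathbf i}
\newcommand\bu{\mathbf u}
\newcommand\eps{\varepsilon}
\DeclareMathOperator*{\argmax}{argmax}

\title{The statistical price of One-vs-All classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A One-vs-All classifier computes a score for each class from the features and the indicators of that class, and predicts the class with the highest score. This reduction is often held to be harmless when the binary learner is strong enough. We show that, with three or more classes, it suffers from the curse of dimensionality whatever the binary learners are. If the boundaries between classes are hyperplanes in $\R^d$, $d\ge2$, then One-vs-One has excess risk $O(n^{-1/2})$, while the minimax excess risk of One-vs-All has exact order $n^{-1/(d+1)}$. For $\alpha$-H\"older class probabilities and margin exponent $\beta\le1/\alpha$, the exact order is
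\[
n^{-\frac{(1+\alpha)(2+\beta)}{2+4\alpha+(2+\beta)d}} .
\]
At $\alpha\beta=1$ this is the rate of the nearest neighbor rule, so linearity of the boundaries gives no gain. The rate is attained by a stagewise rounding procedure, and no One-vs-All classifier attains it adaptively in $\beta$. The lower bounds extend to all binary output codes with loss-based decoding. For general families of classifiers, we bound the regret of One-vs-All from both sides through the dual shatter function. In particular, One-vs-All aggregates $O(\log n)$ given classifiers only at a logarithmic rate in the worst case.
\end{abstract}

\section*{Introduction}

In multiclass classification, one is given independent pairs $(X_1,Y_1),\dots,(X_n,Y_n)$ with an unknown distribution $\D$ on $\x\times\{1,\dots,M\}$, where $M\ge3$. The risk of a classifier $f$ is $R(f)=\p(Y\ne f(X))$ for a new pair $(X,Y)\sim\D$. Put $\eta_m(x)=\p(Y=m\mid X=x)$. The risk is minimized by the Bayes rule $f^*(x)\in\argmax_m\eta_m(x)$, and the excess risk of $f$ is
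\[
\mathcal E(f)=R(f)-R(f^*)=\E_X\big[\eta_{f^*(X)}(X)-\eta_{f(X)}(X)\big].
\]

The problem is often reduced to binary ones. One-vs-All (OvA) trains one learner for each class, on the labels $\II(Y_i=m)$. One-vs-One (OvO) trains one learner for each pair of classes, and the pairwise problems tend to have simpler boundaries \cite{fur}. Error correcting output codes (ECOC) train learners on a collection of splits of the label set \cite{db,ass}. Rifkin and Klautau \cite{rk} argued, on the basis of extensive experiments, that OvA is as accurate as the alternatives once the binary learners are good.

Existing theory mostly treats a reduction together with a particular kind of binary learner. OvA is consistent for suitable surrogate losses \cite{zhang}. The multiclass error or regret can be bounded by the binary ones \cite{ass,lb}. The work closest to ours is that of Daniely, Sabato and Shalev-Shwartz \cite{dss}. They compare the approximation and estimation errors of the reductions when the binary classifiers come from a fixed class, mainly halfspaces. Their separations concern the expressive power of that class, and do not apply to unrestricted learners.

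Nonparametric results support the thesis of \cite{rk}. Suppose that the $\eta_m$ are $\alpha$-H\"older, the margin condition of \cite{mt} holds with exponent $\beta$, and the density of $X$ is bounded away from zero. Then the minimax rate is $n^{-\alpha(1+\beta)/(2\alpha+d)}$ for $\alpha\beta\le d$ \cite{at}, and nearest neighbor rules attain it \cite{cd,gkm}. Puchkin and Spokoiny \cite{ps} attain it up to a logarithm with an adaptive OvA procedure, multiclass spatial stagewise aggregation (MSSA), in which every class selects its own number of neighbors. They justify the choice of OvA by \cite{rk}, and by the fact that \cite{dss} leaves the nonparametric case open. This raises the question studied here: \emph{if the binary learners are completely unrestricted, does the reduction itself cost anything?}

We show that it does. A third class allows $\eta_1$ and $\eta_2$ to share an irregular component that cancels in $\eta_1-\eta_2$. The boundary between classes 1 and 2 may then be simple, although both probabilities are hard to estimate. A similar effect is familiar from fitting two treatment arms separately \cite{ksby}. This observation does not yet give a lower bound, because the scores need not estimate anything and their errors may cancel. For example, if the Bayes rule is constant, the total class counts give the rate $n^{-1/2}$ however rough the $\eta_m$ are. We therefore work directly with the order of the scores.

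Our contributions are as follows:
\begin{itemize}
\item we find the minimax rate of OvA classifiers for linear boundaries, up to constant factors, and show that its exponent is at most $2/(d+2)$, while OvO keeps the exponent $1/2$;
\item we construct an OvA procedure that attains this rate, and prove that adaptation to the margin costs a power of $n$;
\item we extend the lower bounds to every binary output code with loss-based decoding;
\item for general families of classifiers, we determine the regret of OvA up to a square and a logarithm, and deduce that the optimal rate of OvA aggregation is polylogarithmic.
\end{itemize}

Section \ref{notations} contains the definitions and assumptions, and Section \ref{algorithm} describes the procedure. The results are stated in Section \ref{results}. Appendix \ref{proof} proves the two main theorems. Auxiliary lemmas and the remaining proofs are in Appendices \ref{aux} and \ref{additional}.

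\section{Preliminaries and notations}\label{notations}

\begin{definition}\label{ova}
A \emph{One-vs-All classifier} is a rule $\widehat f(x)=\argmax_m s_m(x)$ with
\[
s_m(x)=s_m\big(x;\ X_1,\dots,X_n;\ \II(Y_1=m),\dots,\II(Y_n=m);\ \omega\big).
\]
Here $s_1,\dots,s_M$ are arbitrary measurable real functions, and $\omega$ is a random seed that is shared by all learners and independent of the data. Ties are broken by an ordering of the classes, which may depend on $x,X_1,\dots,X_n$ and $\omega$.
\end{definition}

The learners may be designed together, with knowledge of the model and unlimited computation. The definition covers the nearest neighbor rule and MSSA with fixed critical values. It also covers kernel machines, forests or networks that are trained and tuned separately for each class. It does not cover methods that pass label information between the binary problems, for instance through a jointly learned representation or through tuning on the multiclass error.

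A \emph{binary output code} is a matrix $\Gamma\in\{-1,1\}^{M\times J}$, which may depend on $\omega$. Its $j$-th learner computes an arbitrary output $t_j(x)$ from $x$, $\omega$ and the sample $(X_i,\Gamma_{Y_i,j})_{i\le n}$. \emph{Loss-based decoding} \cite{ass} predicts the class $m$ that minimizes $\sum_j\ell_j(\Gamma_{mj},t_j(x))$, where the $\ell_j$ are real functions. Ties are broken as above. Hamming decoding \cite{db} is a special case.

Except in Section \ref{general}, we take $\x=[0,1]^d$ with $d\ge2$, and use four assumptions. First, $X$ has a density $p$ with
\begin{equation}\label{a1}\tag{A1}
p_0\le p(x)\le p_1,\qquad x\in\x,
\end{equation}
where $0<p_0\le1\le p_1$. Second, for some $L>0$ and $\alpha\in[0,1]$,
\begin{equation}\label{a2}\tag{A2}
|\eta_m(x)-\eta_m(x')|\le L\|x-x'\|^\alpha\qquad\text{for all $m$ and }x\ne x'.
\end{equation}
Third, the two largest class probabilities $\eta_{(1)}\ge\eta_{(2)}$ satisfy, for some $B\ge1$ and $\beta\ge0$,
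\begin{equation}\label{a3}\tag{A3}
\p_X\big(\eta_{(1)}(X)-\eta_{(2)}(X)<t\big)\le Bt^\beta\qquad\text{for all }t>0.
\end{equation}
With $\alpha=\beta=0$ and $L\ge1$, conditions \eqref{a2} and \eqref{a3} are void. Finally, the boundaries are linear: for all $m\ne l$ there is a halfspace $H_{ml}\subset\R^d$ such that
\begin{equation}\label{a4}\tag{A4}
\eta_m\ge\eta_l\ \text{ on }\x\cap H_{ml},\qquad \eta_m\le\eta_l\ \text{ on }\x\setminus H_{ml}.
\end{equation}

Let $\mathcal P(\alpha,\beta)$ be the set of distributions satisfying \eqref{a1}--\eqref{a4}. We assume $\alpha\beta\le1$. This excludes only constant Bayes rules, since near a piece of the decision boundary the gap $\eta_{(1)}-\eta_{(2)}$ is below $t$ on a strip of width of order $t^{1/\alpha}$. We write
\[
\mathcal R(\widehat f;\alpha,\beta)=\sup_{\D\in\mathcal P(\alpha,\beta)}\E\,\mathcal E(\widehat f),
\qquad
\rho_n=\rho_n(\beta)=n^{-\frac{2+\beta}{2+4\alpha+(2+\beta)d}} .
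\]
The scale $\rho_n$ satisfies
\begin{equation}\label{balance}
\rho_n^{1+\alpha}=\rho_n^{-\alpha}(n\rho_n^d)^{-1-\beta/2},\qquad n^{-1/(2\alpha+d)}\le\rho_n\le1 .
\end{equation}
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $M$, $d$ and the parameters in \eqref{a1}--\eqref{a3}.

\section{The algorithm}\label{algorithm}

For $k\ge0$, partition $\x$ into dyadic cubes of side $r_k=2^{-k}$, and let $C_k(x)$ be the cube containing $x$. Let $N_m(C)$ be the number of sample points in $C$ with label $m$. Put
\[
K=\lceil\log_2(1/\rho_n)\rceil,\qquad \sigma_k=(nr_k^d)^{-1/2},\qquad z_k=r_k^{-1/2}\sigma_k^{\beta/2-1}.
\]

\begin{algo}[Stagewise rounding]\label{alg}\
\begin{enumerate}
\item Draw one number $U$ uniformly from $[0,1)$, common to all classes.
\item For each class $m$ and each $k=0,\dots,K$, compute the digit
\[
D_m^{(k)}(x)=\big\lfloor N_m(C_k(x))/z_k+U\big\rfloor .
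\]
\item Put $s_m(x)=\sum_{k=0}^K\Theta^kD_m^{(k)}(x)$, where $\Theta$ is an integer larger than $1+n/\min_{k\le K}z_k$.
\item Return $\widehat f(x)=\argmax_ms_m(x)$.
\end{enumerate}
\end{algo}

This is an OvA classifier. The base $\Theta$ exceeds every digit, so the scores are compared lexicographically, starting from the smallest cube. Two classes with close counts usually receive the same digit, whatever their common level is, and their comparison passes to a larger cube. Thus the scale at which two classes are compared depends on the difference of their counts, although no learner observes this difference.

Growing a neighborhood until one label is significantly ahead is the principle of the adaptive rule of Balsubramani, Dasgupta, Freund and Moran \cite{bdfm}. Rounding with a shared random offset is a standard device in replicable learning \cite{ilps}. Here the rounding lets separately trained learners imitate that principle.

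\section{Theoretical properties of One-vs-All classifiers}\label{results}

\subsection{Main result}

\begin{theorem}\label{main}
Let $M\ge3$, $d\ge2$, $\alpha\in[0,1]$, $\beta\ge0$ and $\alpha\beta\le1$. There is $B_0=B_0(d,\beta,L)$ such that, for $B\ge B_0$ and all $n\ge1$,
\begin{equation}\label{rate}
\inf_{\widehat f\ \text{\rm OvA}}\ \mathcal R(\widehat f;\alpha,\beta)\ \asymp\ \rho_n^{1+\alpha}=n^{-\frac{(1+\alpha)(2+\beta)}{2+4\alpha+(2+\beta)d}} .
\end{equation}
Algorithm \ref{alg} attains the upper bound for every $B\ge1$. The lower bound holds even if $X$ is known to be uniform, only three classes occur, and the Bayes rule is known to be a threshold on a single coordinate.
\end{theorem}

Three cases illustrate the theorem.
\begin{itemize}
\item Without smoothness or margin assumptions, the rate is $n^{-1/(d+1)}$.
\item For $\beta=0$, the rate is $n^{-(1+\alpha)/(1+2\alpha+d)}$. This is faster than the rate $n^{-\alpha/(2\alpha+d)}$ at which $\alpha$-H\"older probabilities can be estimated.
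\item For $\alpha\beta=1$, the rate is $n^{-\alpha(1+\beta)/(2\alpha+d)}$, the minimax rate \emph{without} \eqref{a4}. The case $\alpha=\beta=1$ corresponds to Lipschitz probabilities that cross at a nonzero angle. There, no OvA classifier improves on the nearest neighbor rate $n^{-2/(d+2)}$, even for a linear boundary.
\end{itemize}

The lower bound is the case $\beta'=\beta$, $r=\rho_n$ of the following trade-off.

\begin{theorem}\label{tradeoff}
In the setting of Theorem \ref{main}, let $0\le\beta'\le\beta$ and $n^{-1/(2\alpha+d)}\le r\le1$. Every OvA classifier satisfies
\begin{equation}\label{trade}
\frac{\mathcal R(\widehat f;\alpha,\beta)}{r^{1+\alpha}}
+\frac{\mathcal R(\widehat f;\alpha,\beta')}{r^{-\alpha}(nr^d)^{-1-\beta'/2}}\ \gtrsim\ 1 .
\end{equation}
\end{theorem}

Let $\beta'<\beta$ and take $r=\sqrt{\rho_n(\beta)\rho_n(\beta')}$. By \eqref{balance}, both denominators exceed the corresponding rates \eqref{rate} by a power of $n$. Hence every OvA classifier loses a power of $n$ for at least one of any two margin exponents.

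Next, let $\alpha>0$ and $\beta=1/\alpha$, and take for $r$ a large multiple of $n^{-1/(2\alpha+d)}$. We see that an OvA classifier with the nearest neighbor rate at this $\beta$ has risk $\gtrsim n^{-\alpha(1+\beta')/(2\alpha+d)}$ at every smaller $\beta'$. In this sense, the family of rates obtained up to logarithms in \cite{ps} cannot be improved within OvA, even under \eqref{a4}.

\subsection{Comparison with other reductions}

\begin{proposition}\label{ovo}
For every pair of classes, minimize the empirical error over halfspaces, using only the examples from these two classes. Let $\widehat f(x)$ be a class that wins the largest number of pairwise comparisons at $x$. Under \eqref{a4} alone, $\E\,\mathcal E(\widehat f)\le cM^2\sqrt{d/n}$, where $c$ is an absolute constant.
\end{proposition}

This is a routine consequence of Vapnik--Chervonenkis theory. The exponent in \eqref{rate} is at most $2/(d+2)$, so for $d\ge3$ OvO is polynomially faster than every OvA classifier, for all admissible $\alpha$ and $\beta$. At $\alpha=\beta=0$, the sample sizes needed for excess risk $\eps$ are $O(\eps^{-2})$ and of order $\eps^{-(d+1)}$, respectively. Adding more binary problems does not help, as long as each of them splits the whole label set.

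\begin{proposition}\label{ecoc}
The lower bounds of Theorems \ref{main}, \ref{tradeoff}, \ref{dual} and \ref{aggregation} hold, with the same constants, for every binary output code with loss-based decoding. The length of the code and the binary learners are arbitrary.
\end{proposition}

\subsection{General families and aggregation}\label{general}

Now let $\x$ be any measurable space, and let $\HH$ be a countable family of classifiers. Countability serves only to avoid questions of measurability. In this subsection $n\ge2$, and hidden constants depend only on $M$. The minimax regret of OvA is
\[
\mathcal R_n(\HH)=\inf_{\widehat f\ \text{OvA}}\ \sup_{\D}\Big(\E R(\widehat f)-\inf_{h\in\HH}R(h)\Big).
\]
We call $\HH$ \emph{closed under merging} if $\tau\circ h\in\HH$ for all $h\in\HH$ and all maps $\tau:\{1,\dots,M\}\to\{1,2\}$. Decision trees of a given size are an example. The \emph{dual shatter function} $\Pi(k)$ is the largest number of values that $(h_1(x),\dots,h_k(x))$ takes on $\x$, over $h_1,\dots,h_k\in\HH$. Put
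\[
k_n=\min\{k\ge1:\ k^2\,\Pi(k)\ge n\}.
\]

\begin{theorem}\label{dual}
If $M\ge3$ and $\HH$ is closed under merging, then
\[
\frac1{k_n^2}\ \lesssim\ \mathcal R_n(\HH)\ \lesssim\ \frac{\log n}{k_n}.
\]
The lower bound uses only distributions whose Bayes rule belongs to $\HH$. The upper bound is attained by voting within the cells of a partition that is chosen without the labels.
\end{theorem}

So the best OvA classifier can at most square the guarantee of a local voting rule, up to logarithms. For thresholds on one of $d$ coordinates, $\Pi(d)=2^d$. The regret of OvA therefore stays above a multiple of $d^{-2}$ for all $n\le2^d$, although the VC dimension is $O(\log d)$.

Finally, consider model selection aggregation \cite{tsy} of $H$ given classifiers. Empirical risk minimization has regret $O(\sqrt{\log H/n})$. If the aggregation is done class by class, the rate is exponentially worse.

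\begin{theorem}\label{aggregation}
If $M\ge3$ and $2\lceil\log_2n\rceil+2\le H\le e^{\sqrt n}$, then
\[
\frac1{\log^2n}\ \lesssim\ \sup_{\x,\ |\HH|\le H}\mathcal R_n(\HH)\ \lesssim\ \frac1{\sqrt{\log n}} .
\]
\end{theorem}

Unlike Theorem \ref{main}, the last two theorems leave a gap between the bounds. We do not know the exact order of $\mathcal R_n(\HH)$ for a general family, or the exact power of the logarithm in Theorem \ref{aggregation}.

\appendix

\section{Proof of Theorems \ref{main} and \ref{tradeoff}}\label{proof}

The lower bound takes four steps. In Step 1 we show that an accurate OvA classifier obeys a comparison principle: raising $\eta_1$ on a simple set raises a quantile of $s_1$ there, whatever happens to $\eta_1$ elsewhere. In Step 2 we arrange such comparisons in a cycle, along which the quantile cannot always increase. Steps 3 and 4 realize the cycle within the model. Step 5 proves the upper bound.

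\subsection{Step 1: a comparison principle}

In Steps 1 and 2 the space $\x$ is arbitrary. Fix a distribution $\mu$ on $\x$ and an OvA classifier. For functions $a,b:\x\to[0.35,0.4]$, let $\D_{a,b}$ be the distribution with $X\sim\mu$ and
\[
\eta_1=a,\qquad\eta_2=b,\qquad\eta_3=1-a-b,\qquad\eta_m=0\quad(m>3).
\]
Since $\eta_3\le0.3$, classes 1 and 2 are always the two most likely ones. Let $\eps(a,b)$ be the expected excess risk under $\D_{a,b}$.

Put $W=(X,X_1,\dots,X_n,\omega)$, where $X$ is the test point. The law of $W$ does not depend on $a$ or $b$. Given $W$, the score $s_1=s_1(X)$ takes finitely many values, and its conditional law $\p_a$ does not depend on $b$. Define two quantiles, both functions of $W$:
\[
\ql(a)=\max\{t:\p_a(s_1\ge t)\ge0.5\},\qquad \qu(a)=\max\{t:\p_a(s_1\ge t)\ge0.45\}.
\]
Then $\ql(a)\le\qu(a)$ and $\p_a(s_1\le\ql(a))\ge0.5$. We write $a\prec a'$ for the event $\qu(a)<\ql(a')$. It implies $\qu(a)<\qu(a')$.

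\begin{lemma}\label{compare}
If $a+\tau\le b\le a'-\tau$ on a set $G$, with $\tau>0$, then
\[
\p(X\in G,\ a\not\prec a')\le\frac{20}\tau\big(\eps(a,b)+\eps(a',b)\big).
\]
\end{lemma}

\begin{proof}
Fix $W$ such that $X\in G$ and $t:=\ql(a')\le\qu(a)$. Then $\p_a(s_1\ge t)\ge0.45$ and $\p_{a'}(s_1\le t)\ge0.5$. Let $E$ be the event that class 1, if given the score $t$, would be ranked above class 2. Given $W$, it depends only on the indicators $\II(Y_i=2)$. So its conditional probability is the same under $\D_{a,b}$ and $\D_{a',b}$.

If this probability is at least $1/2$, consider $\D_{a,b}$. On $E\cap\{s_1\ge t\}$ the prediction is not 2, so the excess loss at $X$ is at least $\tau$. Otherwise consider $\D_{a',b}$. On $E^c\cap\{s_1\le t\}$ the prediction is not 1, and the excess loss is again at least $\tau$. By Lemma \ref{correlation}, the relevant intersection has conditional probability at least $1/20$. Thus the two conditional expected excess losses add up to at least $\tau/20$. It remains to integrate over $W$.
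\end{proof}

\begin{lemma}\label{close}
If $\sum_{i=1}^n(a(X_i)-a'(X_i))^2\le10^{-3}$, then $\ql(a)\le\qu(a')$.
\end{lemma}

\begin{proof}
The Kullback--Leibler divergence between the two conditional laws of $(\II(Y_i=1))_{i\le n}$ is at most $10^{-3}/(0.35\cdot0.65)<0.005$. By Pinsker's inequality, their total variation distance is at most $0.05$. Hence $\p_{a'}(s_1\ge\ql(a))\ge0.45$.
\end{proof}

\subsection{Step 2: a cycle of comparisons}

For each $j=1,\dots,J$, let $\varphi_{j,1},\dots,\varphi_{j,Q}$ be nonnegative functions on $\x$ that sum to one, and let $G_{j,i}\subseteq\{\varphi_{j,i}=1\}$. For $\bi\in\{1,\dots,Q\}^J$ put
\[
\varphi_\bi=\prod_j\varphi_{j,i_j},\qquad G_\bi=\bigcap_jG_{j,i_j},\qquad G=\bigcup_\bi G_\bi .
\]
The functions $\varphi_\bi$ sum to one, and the sets $G_\bi$ are disjoint. Fix $\Lambda\in(0,10^{-3}]$ and an integer $T\ge1$, and put
\[
\lambda=\frac\Lambda{2J},\qquad\delta=\frac\Lambda T,\qquad
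\mathcal A=\Big\{\sum_\bi c_\bi\varphi_\bi:\ 0.36\le c_\bi\le0.36+15\Lambda\Big\}.
\]

\begin{lemma}\label{cycle}
Suppose that the following conditions hold.
\begin{enumerate}
\item[(i)] For all $j,i$ and all $a,a'\in\mathcal A$ with $a'-a=2\lambda$ on $\{\varphi_{j,i}=1\}$, we have $\p(X\in G_{j,i},\ a\not\prec a')\le\pi_1$.
\item[(ii)] Whenever $a$ and $a+2\delta$ belong to $\mathcal A$, we have $\p(a\not\prec a+2\delta)\le\pi_2$.
\item[(iii)] For all $\bi$, we have $n\delta^2\mu(\varphi_\bi>0)\le10^{-5}$.
\end{enumerate}
Then $2JQ\pi_1+T\pi_2\ge\mu(G)/8$.
\end{lemma}

\begin{proof}
Let $\gamma$ and all $\theta_\bi$ be independent and uniform on $\{0,\dots,2T-1\}$, and independent of $W$. Consider the random function
\[
a=a_{\gamma,\theta}=0.36+\Lambda+2\delta\gamma+4\delta\sum_\bi\theta_\bi\varphi_\bi .
\]
Its coefficients lie in $[0.36+\Lambda,\,0.36+13\Lambda]$, so all functions used below belong to $\mathcal A$. On the event $\{X\in G\}$, let $\bu$ be the index with $X\in G_\bu$. We identify numbers with constant functions.

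\emph{Comparison with constants.} We claim that
\begin{align}
\p\big(X\in G,\ \qu(a)\ge\qu(a(X)+\Lambda)\big)&\le JQ\pi_1,\label{loc1}\\
\p\big(X\in G,\ \qu(a)\le\qu(a(X)-\Lambda)\big)&\le JQ\pi_1.\label{loc2}
\end{align}
We pass from $a$ to a constant by freezing one index at a time, in the manner of a hybrid argument (cf.\ \cite{ggm}). For $0\le j\le J$ and $v\in\{1,\dots,Q\}^{J-j}$, let $a^v$ be obtained from $a$ by replacing each $\theta_\bi$ with $\theta_{(i_1,\dots,i_j,v)}$. For $j\ge1$, the functions $a^v$ and $a^{(i,v)}$ agree on $\{\varphi_{j,i}=1\}$, because only terms with $i_j=i$ contribute there. Define the event
\[
F_{j,i,v}=\big\{a^v+2(J-j)\lambda\ \not\prec\ a^{(i,v)}+2(J-j+1)\lambda\big\}.
\]
Conditioning on $(\gamma,\theta)$ and using (i), we get $\p(X\in G_{j,i},\,F_{j,i,v})\le\pi_1$.

We must avoid a union bound over $v$. The pair $(a^v,a^{(i,v)})$ is independent of $W$, and its law does not depend on $v$. Therefore $\p(F_{j,i,v}\mid W)$ does not depend on $v$. Since $\bu$ is a function of $W$, for any fixed $v_0$ we obtain
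\[
\p\big(X\in G,\ F_{j,u_j,(u_{j+1},\dots,u_J)}\big)
=\sum_{i=1}^Q\p\big(X\in G,\ u_j=i,\ F_{j,i,v_0}\big)\le Q\pi_1 .
\]
Suppose that $X\in G$ and none of these $J$ events occurs. Then $\qu$ increases strictly along the functions $a^{(u_{j+1},\dots,u_J)}+2(J-j)\lambda$, as $j$ goes from $J$ down to $0$. The first of them is $a$, and the last is the constant $a(X)+\Lambda$. This proves \eqref{loc1}. The proof of \eqref{loc2} is the same, with the comparisons $a^{(i,v)}-2(J-j+1)\lambda\prec a^v-2(J-j)\lambda$.

\emph{Closing the cycle.} Let $\Omega$ be the event that
\[
X\in G,\qquad\gamma<T,\qquad\theta_\bu\ge T,\qquad
16\delta^2\sum_{i=1}^n\II(\varphi_\bu(X_i)>0)\le10^{-3}.
\]
By (iii) and Markov's inequality, the last condition has probability at least $1/2$ given $X\in G_\bu$. Hence $\p(\Omega)\ge\mu(G)/8$.

On $\Omega$, define $a_t$ for $t=0,\dots,T$ by replacing $\gamma$ with $\gamma+t$ and $\theta_\bu$ with $\theta_\bu-t$. Then
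\[
a_{t+1}=a_t+2\delta-4\delta\varphi_\bu,\qquad a_T(X)+\Lambda=a_0(X)-\Lambda=:c .
\]
By Lemma \ref{close}, $\ql(a_t+2\delta)\le\qu(a_{t+1})$. So $a_t\prec a_t+2\delta$ implies $\qu(a_t)<\qu(a_{t+1})$. The chain
\[
\qu(c)<\qu(a_0)<\qu(a_1)<\dots<\qu(a_T)<\qu(c)
\]
is impossible. Thus, on $\Omega$, either $a_0$ is exceptional in the sense of \eqref{loc2}, or $a_T$ is exceptional in the sense of \eqref{loc1}, or $a_t\not\prec a_t+2\delta$ for some $t<T$.

For fixed $W$ and $t$, the map from $(\gamma,\theta)$ to the parameters of $a_t$ is injective, and it stays within the set on which $(\gamma,\theta)$ is uniform. Hence the probability that $\Omega$ occurs and $(W,a_t)$ has a given property is at most the probability that $X\in G$ and $(W,a)$ has it. By \eqref{loc1}, \eqref{loc2} and (ii), we conclude that $\p(\Omega)\le2JQ\pi_1+T\pi_2$.
\end{proof}

\subsection{Step 3: distributions with a linear boundary}

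Let $\mu$ be uniform on $[0,1]^d$, and put $\kappa=\min\{L/8,\,0.01\}$. For an interval $I$, let $I^\circ$ be the concentric interval of half the length. The next lemma supplies the function $b$ needed in Lemma \ref{compare}.

\begin{lemma}\label{bridge}
Let $a,a':\x\to[0.36,0.38]$ be $\alpha$-H\"older with constant $\kappa$. Let $I=[y_0,y_1]$ meet $[0,1]$, and suppose that $a'-a=2\tau$ on $\{x_j\in I\}$, where $0<\tau\le\kappa(|I|/4)^\alpha$. Then there is $b:\x\to[0.35,0.4]$ such that
\[
a+\tau=b=a'-\tau\quad\text{on }\{x_j\in I^\circ\}
\]
and both $\D_{a,b}$ and $\D_{a',b}$ have a threshold on $x_j$ as a Bayes rule. They belong to $\mathcal P(\alpha,\beta)$ whenever $\alpha\beta\le1$ and $B\ge3\kappa^{-\beta}+|I|\tau^{-\beta}$.
\end{lemma}

\begin{proof}
Let $g(y)=\kappa y^\alpha$ for $y>0$ and $g(0)=0$. Put
\[
b(x)=\begin{cases}
\min\{a(x),a'(x)\}-g(y_0-x_j),&x_j\le y_0,\\
a(x)+\tau+\min\{\tau,g(x_j-y_0)\}-\min\{\tau,g(y_1-x_j)\},&y_0\le x_j\le y_1,\\
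\max\{a(x),a'(x)\}+g(x_j-y_1),&x_j\ge y_1.
\end{cases}
\]
Since $g(|I|/4)\ge\tau$, the formulas agree at $x_j=y_0$ and $x_j=y_1$, and $b=a+\tau$ when $x_j\in I^\circ$. The values of $b$ lie in $[0.35,0.39]$. The three pieces are H\"older with constants $2\kappa$, $3\kappa$ and $2\kappa$. So $b$ is H\"older with constant $7\kappa$, and $\eta_3$ with constant $8\kappa\le L$.

We have $b\le a$ for $x_j\le y_0$ and $b\ge a$ for $x_j>y_0$. Likewise, $b\le a'$ for $x_j<y_1$ and $b\ge a'$ for $x_j\ge y_1$. Every other pair of classes has a fixed order on $\x$. This gives \eqref{a4} and the form of the Bayes rules.

On the three pieces, $|b-a|$ is at least $g(y_0-x_j)$, $\min\{\tau,g(x_j-y_0)\}$ and $g(x_j-y_1)$, respectively. For $t\le\kappa$, the set $\{y>0:g(y)<t\}$ is empty if $\alpha=0$, and has length $(t/\kappa)^{1/\alpha}\le(t/\kappa)^\beta$ otherwise. Therefore
\[
\mu(|b-a|<t)\le3(t/\kappa)^\beta+|I|\,\II(t>\tau)\le(3\kappa^{-\beta}+|I|\tau^{-\beta})\,t^\beta .
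\]
For $t>\kappa$ this bound is trivial. The same argument applies to $|a'-b|$, with $\min\{\tau,g(y_1-x_j)\}$ on the middle piece.
\end{proof}

\subsection{Step 4: the lower bound}

We prove \eqref{trade}. Write $\eps=\mathcal R(\widehat f;\alpha,\beta)$ and $\eps'=\mathcal R(\widehat f;\alpha,\beta')$. After decreasing $r$ by a factor of at most two, we may assume that $Q=1/r$ is an integer. We still have $nr^{2\alpha+d}\gtrsim1$.

Let $I_i=[(i-\frac34)r,(i-\frac14)r]$ for $i=1,\dots,Q$. Let $\phi_i$ be the continuous function on $[0,1]$ that equals one on $I_i$, vanishes on the other intervals, is linear between consecutive intervals, and is constant on the two remaining end pieces. We apply Lemma \ref{cycle} with
\[
J=d,\qquad\varphi_{j,i}(x)=\phi_i(x_j),\qquad G_{j,i}=\{x_j\in I_i^\circ\},
\]
so that $\mu(G)=4^{-d}$, and with
\[
c_1=\frac\kappa{30\cdot2^d},\qquad\Lambda=c_1r^\alpha,\qquad T=\big\lceil r^\alpha(nr^d)^{1/2}\big\rceil,\qquad B_0=4\,(2d/c_1)^\beta .
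\]
Then $\delta\le c_1(nr^d)^{-1/2}$ and $\delta\asymp(nr^d)^{-1/2}$. Every $a\in\mathcal A$ has oscillation at most $15\Lambda$ and is $30\Lambda/r$-Lipschitz in each coordinate. Hence, for $x\ne x'$,
\[
|a(x)-a(x')|\le30\sqrt d\,\Lambda\min\{1,\|x-x'\|/r\}\le\kappa\|x-x'\|^\alpha .
\]

\emph{Condition (i).} Use Lemma \ref{bridge} with $I=I_i$ and $\tau=\lambda=c_1r^\alpha/(2d)$. We have $\lambda\le\kappa(r/8)^\alpha$ and
\[
3\kappa^{-\beta}+|I|\lambda^{-\beta}\le3\kappa^{-\beta}+(2d/c_1)^\beta r^{1-\alpha\beta}\le B_0 .
\]
So both distributions belong to $\mathcal P(\alpha,\beta)$, and Lemma \ref{compare} gives $\pi_1=40\eps/\lambda$.

\emph{Condition (ii).} Put $\ell=(4\delta/\kappa)^{\beta'}\le1$. Cover $[0,1]$ by the sets $I^\circ$ of at most $3/\ell$ intervals $I$ of length $\ell$. For each of them, use Lemma \ref{bridge} with $j=1$, $a'=a+2\delta$ and $\tau=\delta$. Since $\alpha\beta'\le1$,
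\[
\kappa(\ell/4)^\alpha\ge\tfrac\kappa4(4\delta/\kappa)^{\alpha\beta'}\ge\delta,
\qquad
3\kappa^{-\beta'}+\ell\delta^{-\beta'}\le4(4/\kappa)^{\beta'}\le B_0 .
\]
So the distributions belong to $\mathcal P(\alpha,\beta')$. Summing the bounds of Lemma \ref{compare} over the intervals gives $\pi_2=120\eps'/(\ell\delta)$.

\emph{Condition (iii).} We have $n\delta^2\mu(\varphi_\bi>0)\le n\delta^2(3r/2)^d\le c_1^2(3/2)^d\le10^{-5}$.

Since $T=\Lambda/\delta$, Lemma \ref{cycle} yields
\[
\frac{4^{-d}}8\le\frac{80d\,\eps}{r\lambda}+\frac{120\Lambda\,\eps'}{\ell\delta^2}
\lesssim\frac\eps{r^{1+\alpha}}+\frac{r^\alpha\eps'}{\delta^{2+\beta'}} .
\]
This proves Theorem \ref{tradeoff}. Taking $\beta'=\beta$ and $r=\rho_n$, and using \eqref{balance}, we obtain the lower bound of Theorem \ref{main}.

\subsection{Step 5: the upper bound}

Call a dyadic cube \emph{pure} if one class maximizes $\eta_m(x)$ at all of its points, and \emph{mixed} otherwise. By \eqref{a4}, a mixed cube meets one of at most $M^2$ hyperplanes. So the mixed cubes of level $k$ have total probability $\lesssim r_k$.

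For each $x$, take the largest pure cube among $C_0(x),\dots,C_K(x)$, or $C_K(x)$ if none is pure. We call the cubes obtained in this way \emph{terminal}. They partition $\x$. A terminal cube of level $k\ge1$ has a mixed parent, so the terminal cubes of level $k$ have total probability $\lesssim r_k$.

Define a classifier $g$ that is constant on terminal cubes. On a pure cube it is a class that is optimal throughout, and on a mixed cube $C$ it maximizes $\int_C\eta_m\,d\p_X$. On a mixed terminal cube, \eqref{a2} gives $\eta_{f^*}-\eta_g\le2L(\sqrt d\,r_K)^\alpha$. Hence
\begin{equation}\label{approx}
\mathcal E(g)\lesssim r_K^{1+\alpha}.
\end{equation}

Fix a class $l$. Let $\mathcal T_k$ be the set of terminal cubes of level $k$ on which $g\ne l$. Let $\mathcal S_k$ be the set of cubes of level $k$ that are contained in, or equal to, a pure terminal cube on which $g\ne l$. For a cube $C$ in either set, put
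\[
\Delta_C=\E[\eta_{g(X)}(X)-\eta_l(X)\mid X\in C]\ge0,\qquad\nu_C=n\p_X(C)\asymp\sigma_k^{-2},
\]
and let $D_l(C)$ and $D_g(C)$ be the digits of level $k$ of the two classes on $C$.

Let $x$ lie in a terminal cube of level $k$, and suppose that $\widehat f(x)=l\ne g(x)$. Then the digit of $l$ is at least that of $g(x)$ at level $k$, or it is strictly larger at some finer level. On a pure terminal cube $\eta_g-\eta_l\ge0$, so we may integrate the resulting union bound. On a mixed terminal cube $\widehat f$ is constant, and only the first alternative can occur. Therefore $\E\big[(\eta_g-\eta_l)(X)\,\II(\widehat f(X)=l)\big]$ is at most
\begin{equation}\label{split}
\sum_{k=0}^K\Big[\sum_{C\in\mathcal S_k}\p_X(C)\Delta_C\,\p\big(D_l(C)>D_g(C)\big)
+\sum_{C\in\mathcal T_k}\p_X(C)\Delta_C\,\p\big(D_l(C)\ge D_g(C)\big)\Big].
\end{equation}

If $C\in\mathcal S_k$ and $\Delta_C<t$, then by Markov's inequality $\eta_{(1)}-\eta_{(2)}<2t$ on at least half of the mass of $C$. By \eqref{a3}, such cubes have total probability at most $2B(2t)^\beta$. Integrating this bound gives
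\begin{equation}\label{marginsum}
\sum_{C\in\mathcal S_k}\p_X(C)\,e^{-\nu_C\Delta_C^2/32}\lesssim\sigma_k^\beta .
\end{equation}

Put $\psi_k=r_k^{1/2}\sigma_k^{1+\beta/2}$, and apply Lemma \ref{rounding} and \eqref{marginsum} to \eqref{split}. The sum over $\mathcal S_k$ is $\lesssim\sigma_k^\beta/z_k=\psi_k$. The pure cubes of $\mathcal T_k$ belong to $\mathcal S_k$ and have total probability $\lesssim r_k$, so their contribution is at most a constant times
\[
r_kz_k\sigma_k^2+\sigma_k\min\{r_k,\sigma_k^\beta\}\le2\psi_k .
\]
The mixed terminal cubes all have level $K$, and contribute $\lesssim\psi_K+r_K\sigma_K$. Since $d\ge2$, we have $\psi_{k+1}\ge\sqrt2\,\psi_k$. Summing over $k$ and $l$, and adding \eqref{approx}, we get
\[
\E\,\mathcal E(\widehat f)\lesssim r_K^{1+\alpha}+\psi_K+r_K\sigma_K .
\]
Finally, $r_K\asymp\rho_n$, and \eqref{balance} gives $\sigma_K^{2+\beta}\asymp r_K^{1+2\alpha}$. Thus $\psi_K\asymp r_K^{1+\alpha}$. Also $\sigma_K\lesssim r_K^\alpha$, because $\alpha\beta\le1$. This completes the proof of Theorem \ref{main}. \qed

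\section{Auxiliary results}\label{aux}

The first lemma is an instance of the tensorization of maximal correlation \cite{wit}.

\begin{lemma}\label{correlation}
Let $Y_1,\dots,Y_n$ be independent, with $a_i=\p(Y_i=1)$ and $b_i=\p(Y_i=2)$ in $(0,0.4]$. For $m=1,2$, let the event $E_m$ be determined by $(\II(Y_i=m))_{i\le n}$. If $\p(E_1)\ge0.45$ and $\p(E_2)\ge0.5$, then $\p(E_1\cap E_2)\ge1/20$.
\end{lemma}

\begin{proof}
Let $\xi_i$ and $\zeta_i$ be the standardized versions of $\II(Y_i=1)$ and $\II(Y_i=2)$. Their correlation $\varrho_i$ satisfies
\[
|\varrho_i|=\sqrt{\frac{a_ib_i}{(1-a_i)(1-b_i)}}\le\frac23 .
\]
Expand $\II(E_1)=\sum_Su_S\prod_{i\in S}\xi_i$ and $\II(E_2)=\sum_Sv_S\prod_{i\in S}\zeta_i$ in the two orthonormal product bases. The covariance of the indicators is $\sum_{S\ne\emptyset}u_Sv_S\prod_{i\in S}\varrho_i$. Both variances are at most $1/4$, so by the Cauchy--Schwarz inequality its absolute value is at most $1/6$. Hence $\p(E_1\cap E_2)\ge0.225-1/6>1/20$.
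\end{proof}

\begin{lemma}\label{rounding}
Let $\nu=n\p_X(C)>0$ and $\Delta=\E[\eta_m(X)-\eta_l(X)\mid X\in C]\ge0$. For $z>0$ and an independent $U$, uniform on $[0,1)$, put $D_m=\lfloor N_m(C)/z+U\rfloor$, and define $D_l$ likewise. Then
\[
\Delta\,\p(D_l>D_m)\le\frac1z\,e^{-\nu\Delta^2/4},\qquad
\Delta\,\p(D_l\ge D_m)\le\frac{2z}\nu+\frac4{\sqrt\nu}\,e^{-\nu\Delta^2/32}.
\]
\end{lemma}

\begin{proof}
Assume $\Delta>0$, and put $V=N_m(C)-N_l(C)$. This is a sum of $n$ independent variables in $\{-1,0,1\}$, each with mean $\nu\Delta/n$ and second moment at most $\nu/n$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
\begin{equation}\label{mgf}
\E e^{-tV}\le e^{-t\nu\Delta+t^2\nu},\qquad0\le t\le1 .
\end{equation}

Given the sample, $D_l>D_m$ is possible only if $V<0$. In that case $D_l-D_m$ is a nonnegative integer with mean $-V/z$. So $\p(D_l>D_m)\le\E(-V)_+/z$. The first bound follows from $y_+\le e^{ty}/(et)$ and \eqref{mgf} with $t=\Delta/2$.

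The second bound is trivial if $\Delta\le2z/\nu$. Otherwise, $D_l\ge D_m$ forces $V<z<\nu\Delta/2$. By \eqref{mgf} with $t=\Delta/4$, this has probability at most $e^{-\nu\Delta^2/16}$. It remains to use $ye^{-y^2/32}\le4$ with $y=\Delta\sqrt\nu$.
\end{proof}

\section{Additional proofs}\label{additional}

\subsection{Proof of Proposition \ref{ovo}}

Let $\widehat h_{ml}$ be the rule for the pair $\{m,l\}$. It minimizes the empirical mean of the loss $\II(Y\in\{m,l\},\,h(X)\ne Y)$ over halfspace rules. These losses form a class of VC dimension $O(d)$. For such a class, the expected uniform deviation of the empirical means is $O(\sqrt{d/n})$ \cite[Section 3]{bbl}. By \eqref{a4}, some halfspace rule is optimal for this loss. Hence
\[
\E\,e_{ml}(X)=O(\sqrt{d/n}),\qquad\text{where }e_{ml}=\max\{\eta_m,\eta_l\}-\eta_{\widehat h_{ml}} .
\]

If $f^*(x)\ne\widehat f(x)$, then $\widehat f(x)$ beats $f^*(x)$, or it beats a class that beats $f^*(x)$. Otherwise $f^*(x)$ would have more wins. Adding the differences of probabilities along this path gives $\eta_{f^*}-\eta_{\widehat f}\le\sum_{m<l}e_{ml}$. \qed

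\subsection{Proof of Proposition \ref{ecoc}}

Under $\D_{a,b}$, only the labels 1, 2 and 3 occur. The decoding loss of class 2 minus that of class 1 equals
\[
\sum_{j:\ \Gamma_{1j}\ne\Gamma_{2j}}\big[\ell_j(\Gamma_{2j},t_j(x))-\ell_j(\Gamma_{1j},t_j(x))\big].
\]
In each of these columns, $\Gamma_{3j}$ equals $\Gamma_{2j}$ or $\Gamma_{1j}$. In the first case the $j$-th learner sees the labels only through $\II(Y_i=1)$, and in the second only through $\II(Y_i=2)$. So the sum has the form $s_1(x)-s_2(x)$, with $s_1$ and $s_2$ as in Definition \ref{ova}. Whichever of classes 1 and 2 is ranked lower by these two scores is not predicted. This is the only property of the classifier used in the lower bounds, where it enters through Lemma \ref{compare}. \qed

\subsection{Proof of Theorem \ref{dual}}

\emph{Lower bound.} Let $k=k_n$. Choose $h_1,\dots,h_k\in\HH$ and $\Pi(k)$ points at which the vectors $(h_1(x),\dots,h_k(x))$ are distinct. Let $\mu$ be uniform on these points. We apply Lemma \ref{cycle} with
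\[
J=T=k,\qquad Q=M,\qquad\Lambda=10^{-3},\qquad G_{j,i}=\{h_j=i\},\qquad\varphi_{j,i}=\II(h_j=i).
\]
Then $\mu(G)=1$. Condition (iii) holds because $n\delta^2/\Pi(k)\le10^{-6}$.

Let $\eps$ be the worst-case expected excess risk over distributions with a Bayes rule in $\HH$. For (i), take $b=a+\lambda$ on $G_{j,i}$ and $b=\max\{a,a'\}$ elsewhere. The constant 2 is a Bayes rule for $\D_{a,b}$. The rule equal to 1 on $G_{j,i}$ and to 2 elsewhere is a Bayes rule for $\D_{a',b}$. Both belong to $\HH$, so Lemma \ref{compare} gives $\pi_1=40\eps/\lambda$. For (ii), take $b=a+\delta$. Both Bayes rules are then constant, and $\pi_2=40\eps/\delta$. We obtain
\[
\frac18\le\frac{(160M+40)\,k^2\eps}\Lambda .
\]

\emph{Upper bound.} The link between the dual shatter function and partitions on which all members of a family are nearly constant is classical; see \cite{cw}. A greedy construction is enough here.

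Fix $k\ge1$, and let $\xi$ be uniform on the multiset $\{X_1,\dots,X_n,x\}$. Having chosen $h_1,\dots,h_j$, add the first $h\in\HH$ for which the conditional entropy of $h(\xi)$ given $h_1(\xi),\dots,h_j(\xi)$ exceeds $\log_2(n+1)/k$ bits. Stop when there is none. The entropy of $\xi$ is at most $\log_2(n+1)$, so at most $k$ classifiers are chosen. They split the $n+1$ points into at most $\Pi(k)$ cells, in a way that does not depend on the order of the points. The entropy of a probability vector $(w_m)$ is at least $1-\max_mw_m$. Hence every $h\in\HH$ agrees with a function that is constant on cells, except on at most a fraction $\log_2(n+1)/k$ of the points.

Let $C$ be the cell of $x$, and let $|C|$ be its size, counting $x$. As in \cite{kv}, we perturb the counts:
\[
s_m(x)=N_m(C)+\sqrt{|C|}\,U_m,
\]
where the $U_m$ are independent and uniform on $[0,1]$. This is an OvA classifier. By exchangeability, its expected risk equals its expected leave-one-out error on $n+1$ labeled points.

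Fix these points and a cell $C$. The prediction made from all labels in $C$ commits at most $\sqrt{|C|}$ more errors on $C$ than the best constant. Leaving out one label lowers one score by one, which changes the prediction with probability at most $1/\sqrt{|C|}$. So the expected number of leave-one-out errors on $C$ exceeds that of the best constant by at most $2\sqrt{|C|}$. Summing over the cells, we get for every $h\in\HH$
\[
\E R(\widehat f)-R(h)\le\frac{\log_2(n+1)}k+2\sqrt{\frac{\Pi(k)}n}.
\]
If $k_n\ge2$, take $k=k_n-1$, for which $\Pi(k)<n/k^2$. If $k_n=1$, the claim is trivial. \qed

\subsection{Proof of Theorem \ref{aggregation}}

\emph{Lower bound.} Let $k=\lceil\log_2n\rceil$ and $\x=\{1,2\}^k$. Let $\HH$ consist of the constants 1 and 2 and the rules $x\mapsto x_j$ and $x\mapsto3-x_j$. This family has $2k+2$ elements and is closed under merging. Since $\Pi(k)\ge n$, we have $k_n\le k$, and Theorem \ref{dual} applies.

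\emph{Upper bound.} We use an idea from \cite{bghkn}: along a growing sequence of models, the best squared error can drop substantially only a few times. Put $T=\lceil\log n/(4\log M)\rceil$ and $c=T^{-1/2}$. For $g=(g_1,\dots,g_M)$, let $f_g=\argmax_mg_m$, with ties going to the smallest label. Let $\mathcal G_0=\{0\}$. Let $\mathcal G_{t+1}$ consist of $\mathcal G_t$ and the truncations to $[0,1]$ of all functions
\[
g_m+c\big(\II(h=m)-\II(f_g=m)\big),\qquad g\in\mathcal G_t^M,\quad h\in\HH,\quad1\le m\le M .
\]
Then $|\mathcal G_{t+1}|\le2MH|\mathcal G_t|^M$, and so $\log|\mathcal G_T|\le M^T\log(2MH)\lesssim n^{3/4}$.

Draw a shared index $t$ uniformly from $\{0,\dots,T-1\}$. The score of class $m$ is the least squares fit $\widehat g_m\in\mathcal G_t$ to the labels $\II(Y_i=m)$. Norms and inner products below are those of $L_2(\p_X)$. Put $e_{m,t}=\min_{g\in\mathcal G_t}\|\eta_m-g\|^2\in[0,1]$. By Hoeffding's maximal inequality,
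\[
\E\big[\|\eta_m-\widehat g_m\|^2\mid t\big]\le e_{m,t}+O(n^{-1/8}).
\]

Fix $h\in\HH$, and put $v_m=\II(h=m)-\II(\widehat f=m)$. Since $\widehat f$ maximizes the scores, $\sum_m\widehat g_mv_m\le0$ pointwise. Therefore
\[
R(\widehat f)-R(h)=\sum_m\langle\eta_m,v_m\rangle\le\sum_m\langle\eta_m-\widehat g_m,v_m\rangle .
\]
The truncation of $\widehat g_m+cv_m$ belongs to $\mathcal G_{t+1}$, and truncation does not increase the distance to $\eta_m$. So
\[
e_{m,t+1}\le\|\eta_m-\widehat g_m\|^2-2c\,\langle\eta_m-\widehat g_m,v_m\rangle+c^2 .
\]
The average of $e_{m,t}-e_{m,t+1}$ over $t$ is at most $1/T$. Consequently,
\[
\E R(\widehat f)-R(h)\le\frac M{2c}\Big(\frac1T+O(n^{-1/8})+c^2\Big)\lesssim\frac1{\sqrt{\log n}} .
\]
This completes the proof. \qed

\end{document}
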